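# ARA*: The Total Cost of Repair

Claude

*Autonomous unpublished manuscript*

**Abstract**

ARA* runs a series of weighted A* searches with decreasing inflation factors, and each search expands a state at most once. This leaves open how much work the whole series can take when the factor is lowered in very small steps. We show that on a directed graph with $n$ states and real edge costs in $[1,R]$, ARA* makes at most $n^{O(1)}\exp\sqrt{2\ln n\ln R}$ expansions in total, under every nonincreasing schedule of factors. When $R$ is superpolynomial in $n$ and $\ln R=n^{o(1)}$, graphs with consistent heuristics and sufficiently fine schedules attain this bound, up to a factor $1+o(1)$ in the exponent. It follows that the worst case of ARA* is polynomial in $n$ exactly when $R$ is. With $O(n)$-bit integer costs and an exponentially fine schedule, ARA* can publish $2^{\Omega(\sqrt n)}$ different paths.

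**Keywords:** search, anytime heuristic search, weighted heuristics, re-expansions, worst-case analysis

## 1 Introduction

The ARA* algorithm of Likhachev, Gordon and Thrun [5, 6] finds a first solution with a heuristic inflated by a factor $\epsilon$. It then lowers $\epsilon$ repeatedly and repairs the search that it already has. Small decrements are attractive, because they tighten the sub-optimality bound often, and because a repair that has nothing to do expands no states. The robot arm experiments in [6] use steps as small as 0.02. Later algorithms lower the factor only as far as is needed for the search to move again [8, 12]. It is therefore natural to ask what happens to the total number of expansions as the steps shrink to zero.

We know of two bounds on this total. ARA* expands a state at most once per search [6], so $K$ searches on $n$ states make at most $nK$ expansions. This says nothing when $K$ is large. For integer costs in $[1,R]$, every re-expansion lowers a $g$-value by at least one, which gives $O(n^2R)$ expansions. Zhang et al. [13] use this kind of counting for A*. It fails for real costs, since the costs of two paths can then be arbitrarily close.

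Other work on re-expansions addresses different questions. Martelli [7] showed that A* with an inconsistent heuristic can make exponentially many expansions, and there are modified algorithms that avoid this [4, 7]. His example relies on reopening states within one search, which ARA* forbids. The effect of forbidding it on solution quality is analyzed in [11], and repair policies are compared experimentally in [3, 10]. A parametric shortest path can change $n^{\Theta(\log n)}$ times [1, 2], but there the edge costs vary. In ARA* the costs and the optimal path stay fixed.

In this paper we bound the total work of unmodified ARA* independently of its schedule. The bound holds for real costs in $[1,R]$. It is polynomial whenever $R$ is polynomial in $n$, and for fixed $n$ it grows more slowly than any power of $R$. We also construct directed graphs with consistent heuristics on which ARA* behaves like a counter. Over a wide range of superpolynomial $R$ they match the bound, including the constant in its exponent. Section 2 states the results, Section 3 describes the graphs, and the appendix contains all proofs.

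## 2 The Total Work of ARA*

### 2.1 ARA* and Its Schedule

We consider a directed graph with $n\ge2$ states in which $s_{goal}\ne s_{start}$ is reachable from $s_{start}$. Edge costs $c(s,s')$ are real numbers in $[1,R]$. The heuristic $h$ is finite and nonnegative, and $h(s_{goal})=0$. It is *consistent* if $h(s)\le c(s,s')+h(s')$ on every edge.

A *schedule* is a finite sequence $\epsilon_1\ge\dots\ge\epsilon_K\ge1$. In its $k$th *call*, ARA* expands states from *OPEN* in order of $f(s)=g(s)+\epsilon_kh(s)$. The call stops when no state in *OPEN* has $f(s)<g(s_{goal})$. A state whose $g$-value falls after its expansion is kept in the set *INCONS* until the next call. The pseudocode is in Section A.1.

Let $G_k$ be the value of $g(s_{goal})$ after call $k$, and let $G_0=\infty$. Call $k$ is *improving* if $G_k<G_{k-1}$. There are only $O(n^3)$ expansions per improving call (Lemma 5), so the problem is to count the improving calls.

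### 2.2 Why the Work Is Limited

A state can wait in *OPEN* through many calls, because its $f$-value is at least the cost of the current solution. Lowering $\epsilon$ brings the end of the wait closer, and improving the solution postpones it. If a state with heuristic value $H$ completes a wait during which $\epsilon$ falls by $w$, then the solution cost has fallen by less than $wH$ in the meantime.

The main step of our analysis is an inequality in the other direction. Each graph has a set of polynomially many *critical factors*. Consider a short part of the schedule at distance $D$ from this set. If a state with heuristic value $H$ completes a wait there and contributes to a solution, then the solution cost must fall by at least about $DH/n^2$.

Together these facts show that when such a wait is nested inside another, its heuristic value is smaller by a factor proportional to the length of the outer wait. A path has at most $n$ states, so the nested waits form a tree with branching factor at most $n$. In a full tree, a typical wait at depth $j$ has length about $n^{-j}$. Depth $d$ therefore needs heuristic values spread over a range of about $n^{d^2/2}$, and it yields about $n^d$ improvements. Setting $n^{d^2/2}=R$ gives $n^d=\exp\sqrt{2\ln n\ln R}$.

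### 2.3 Theoretical Properties of the Algorithm

The first theorem is the upper bound. It does not require the heuristic to be consistent or admissible. Since it holds for every schedule, it also holds when the schedule is chosen during the run.

**Theorem 1** *For real edge costs in $[1,R]$, every schedule and every way of breaking ties, the total number of expansions made by ARA\* is*

$$O(n^{17}\log^2n)\cdot\exp\sqrt{2\ln n\,\ln R}.$$

We have not tried to optimize the polynomial factor. Deleting the non-goal states that are never expanded does not affect a run. Thus $n$ may be taken to be one more than the number of distinct states expanded.

The second theorem gives the hard instances.

**Theorem 2** *Let $m\ge1$, let $B\ge2$ be a power of two, and put $\lambda=\log_2(8B)$ and $A=64B(m\lambda+6)$. There is an acyclic directed graph with at most $6B\lambda m^2$ states, a consistent heuristic, and positive integer costs at most $5A^m(8B)^{m(m+1)/2}$, for which the following holds. Under every schedule with $\epsilon_1\ge3$, $\epsilon_K\le2$ and steps at most $1/(2A(8B)^m)$, and with any tie-breaking, ARA\* makes at least $B^m$ improving calls and publishes at least $B^m$ different paths.*

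For $B=2$ this gives $2^m$ paths on at most $24m^2$ states, with costs of $O(m^2)$ bits. An optimal A* search expands each of these states at most once. Skipping the calls that expand nothing does not help ARA*, since it leaves the other calls unchanged.

The third theorem says that the two bounds meet. Let $E(n,R)$ be the largest total number of expansions over all graphs with at most $n$ states and costs in $[1,R]$, all consistent heuristics, all schedules and all ways of breaking ties.

**Theorem 3** *Let $n\to\infty$ and $\ln R/\ln n\to\infty$. If $\ln R\le n^\zeta$ for a constant $\zeta<1$, then $\ln E(n,R)=\Theta(\sqrt{\ln n\ln R})$. If $\ln R=n^{o(1)}$, then*

$$E(n,R)=\exp\Big((1+o(1))\sqrt{2\ln n\,\ln R}\Big).$$

*Moreover, for any function $R(n)\ge1$, the quantity $E(n,R(n))$ is polynomially bounded in $n$ if and only if $R(n)$ is.*

## 3 Worst-Case Study

### 3.1 A Counter

The graph of Theorem 2 has $m$ *levels*, one for each digit of a counter in base $B$. Level $j$ is a chain of *blocks* $(j,0),\dots,(j,B-1)$, and block $(j,i)$ is entered at a state $u_{j,i}$. Each block has an exit to $u_{j+1,0}$, where $u_{m+1,0}$ stands for $s_{goal}$. Each block except the last of its level also has an exit to $u_{j,i+1}$. A path through the levels spells out $m$ digits, namely the blocks from which it leaves them.

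Each block acts as a timer. After the search passes through it, the entry of the next block waits until $\epsilon$ has fallen by roughly $w_j$. This is long enough for the deeper levels to run through all their values.

Put $W=1/(2A)$ and $w_j=W/(8B)^j$ for $0\le j\le m$. Starting from $H_{m+1}=1$, define for $j=m,\dots,1$

$$\ell_j=j\lambda,\quad \tau_j=H_{j+1},\quad U_j=2^{\ell_j}\tau_j,\quad V_j=8U_j,\quad S_j=(\ell_j+6)V_j,\quad H_j=AU_j.$$

These integers satisfy

$$2WH_j=U_j,\qquad 2w_jH_j=\tau_j,\qquad 8BS_j\le H_j.\tag{1}$$

We set $h(u_{j,i})=2H_j-7iS_j$ for $j\le m$, and $h(s_{start})=2H_1$. The start state has an edge of cost 1 to $u_{1,0}$ and an edge of cost $1+4H_1+U_1$ to $s_{goal}$.

All the counting takes place at factors $\epsilon=2+\eta$ with *offset* $\eta\in[0,W]$. The *key* of a state is $\kappa(s)=g(s)+2h(s)$, so that $f(s)=\kappa(s)+\eta h(s)$. The *fall* of an edge $(s,s')$ is $h(s)-h(s')$, and its *rise* is its cost minus twice its fall. Expanding $s$ offers $s'$ the key $\kappa(s)$ plus the rise. We specify costs by giving rises.

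### 3.2 A Timer

Fix a block $(j,i)$ and omit the subscript $j$. Write

$$u=u_{j,i},\quad u'=u_{j,i+1},\quad e=u_{j+1,0},\quad H'=h(u)-7S.$$

By (1), $H\le H'\le2H$. If $u'$ exists, then $h(u')=H'$. Put $\delta_t=U/2^t$ and $\alpha_t=S+5(\ell+1-t)V$. The block consists of $u$ and the following states.

| State | $h$ |
|---|---|
| $a_t$, $1\le t\le\ell+1$ | $\alpha_t$ |
| $b_t$, $1\le t\le\ell$ | $\alpha_t+H'$ |
| $d_t$ and $x_t$, $1\le t\le\ell$ | $\alpha_t-4V$ |
| $y_t$, $1\le t\le\ell$ | $\alpha_t-5V$ |
| $d_0$ | $H'+2S$ |
| $x_0$ (the *latch*) | $H'$ |

Its edges are listed below, with $1\le t\le\ell$. In the last block of a level we omit $d_0$, $x_0$ and the last four edges.

| Edge | Rise | Fall |
|---|---|---|
| $u\to a_1$ | $5V-S$ | at least $S$ |
| $u\to b_t$ | $(t+4)V-\delta_t-S$ | at least $S$ |
| $a_t\to x_t$ | $-4V$ | $4V$ |
| $b_t\to x_t$ | $-V$ | $H'+4V$ |
| $a_t\to d_t$ | $-V$ | $4V$ |
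| $x_t\to y_t$ | $2V+\delta_t$ | $V$ |
| $d_t\to y_t$ | $-V$ | $V$ |
| $y_t\to a_{t+1}$ | $3V$ | $0$ |
| $a_{\ell+1}\to e$ | $V-S$ | at least $S-2\tau$ |
| $u\to x_0$ | $V-S$ | $7S$ |
| $u\to d_0$ | $2V-S$ | $5S$ |
| $d_0\to x_0$ | $-S-2V$ | $2S$ |
| $x_0\to u'$ | $S+\tau$ | $0$ |

The states $a_t$ and $b_t$ race to reach $x_t$. Only the winner gets through, because $x_t$ is expanded once per call. Their heuristic values differ by $H'$, so the race reads one binary digit of $\eta H'$, as in a successive-approximation analog-to-digital converter. Together the races add almost exactly $\eta H'$ to $g(e)$. This cancels the term $\eta H'$ in $f(u')$. As a result, $u'$ ends up about the same distance above the solution cost whenever the block is passed. The latch holds back the low $g$-value of $u'$ until the new solution has been found.

## 4 Conclusions

The worst-case total work of ARA* is governed by the range of the edge costs. If that range is polynomial, then no schedule and no amount of numerical precision can force more than polynomially many expansions. If it is superpolynomial, a fine schedule can force superpolynomially many, and our examples do so by exploiting the rule that limits a state to one expansion per call.

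Several questions remain. The polynomial in Theorem 1 is too large to predict running times in practice. The lower bound uses directed edges, and we do not know its analogue for undirected graphs. We also do not know whether $2^{\Omega(\sqrt n)}$ can be raised to $2^{\Omega(n)}$ when costs are unrestricted. Finally, our theorems do not cover algorithms that reopen states within a search, such as ANA* [12].

## A The Proofs

### A.1 Pseudocode of ARA*

This is the algorithm of [6], with its schedule made explicit.

```
01 g(s) = ∞ for all s;  g(s_start) = 0;  OPEN = {s_start};  INCONS = ∅
02 for k = 1, ..., K                       (f(s) means g(s) + ε_k h(s))
03   move INCONS into OPEN;  CLOSED = ∅
04   while some state in OPEN has f(s) < g(s_goal)
05     move a state s with the smallest f(s) from OPEN to CLOSED
06     for each successor s' of s with g(s') > g(s) + c(s,s')
07       g(s') = g(s) + c(s,s')
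08       put s' in INCONS if it is in CLOSED, and in OPEN otherwise
09   publish the greedy path
```

The *greedy path* is traced backward from $s_{goal}$, moving from each state $s$ to a predecessor $s'$ that minimizes $g(s')+c(s',s)$.

### A.2 Notations

We use three immediate properties of the pseudocode. The $g$-value and the $f$-value of a state never increase. The goal is never expanded. A state is in $OPEN\cup INCONS$ exactly when it has a finite $g$-value with which it has not yet been expanded (see also [6, Theorem 6]).

Every finite value ever held by a state $s$ has a *trace*. This is a path $s_0=s_{start},\dots,s_r=s$ with prefix costs $\gamma_0<\dots<\gamma_r$, where $\gamma_r$ is the value in question. For $i<r$, the state $s_i$ was expanded with value $\gamma_i$ in some call $k_i$, and that expansion set $g(s_{i+1})=\gamma_{i+1}$. We have $1=k_0\le k_1\le\cdots$. A trace is a simple path, since $g$-values only decrease. The first call always finds a solution, so $G_k\le nR$ for $k\ge1$.

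### A.3 Proofs

Section A.3.1 collects the basic properties of a run. Section A.3.2 introduces the critical factors and the tree of nested waits. Section A.3.3 counts that tree and proves Theorem 1. Section A.3.4 proves Theorems 2 and 3.

#### A.3.1 Properties of a run

**Lemma 4** *Suppose $s$ receives the value $\gamma$ in call $k'$ and is expanded with that value in call $k''$. Then*

$$\gamma+\epsilon_{k''}h(s)<G_{k''-1},\qquad\text{and}\qquad\gamma+\epsilon_kh(s)\ge G_k\quad\text{for }k'<k<k''.$$

**Proof:** The first inequality follows from lines 04 and 05. For the second, $s$ has the value $\gamma$ throughout call $k$ and begins that call in *OPEN*. It is not expanded there, because no state is expanded twice with the same value. So it is still in *OPEN* when the test on line 04 fails. ∎

**Lemma 5** *A run with $I$ improving calls makes $O(n^3I)$ expansions.*

**Proof:** Call 1 is improving. Consider a maximal stretch of non-improving calls, and let $G$ be the solution cost during it. Say that an expansion in call $k$ is *late* if the expanded value was received before call $k-1$. By Lemma 4, a state with a late expansion in the stretch has $f\ge G$ at the end of call $k-1$ and $f<G$ in call $k$. Each state therefore has at most one late expansion in the stretch.

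Follow the trace backward from any expansion in the stretch. Until we meet a late expansion or leave the stretch, each step lowers the call number by at most one. Hence the expansion occurs fewer than $n$ calls after a late expansion in the stretch, or after the improving call that precedes the stretch. At most $n(n+1)$ calls of the stretch thus expand anything, and every call makes at most $n$ expansions. ∎

The next lemma says that *INCONS* can delay a promising path by at most $n$ calls.

**Lemma 6** *Let $k+n\le K$, and suppose $y$ has been expanded with value $\gamma$ by the end of call $k$. Then every walk from $y$ to $s_{goal}$ has a state $x$, after its initial one, such that*

$$\gamma+(\text{cost of the walk up to }x)+\epsilon_kh(x)\ge G_{k+n}.$$

**Proof:** Suppose some walk has no such state. Removing cycles preserves this, so we may take a simple path $y=z_0,\dots,z_r=s_{goal}$ with $1\le r<n$. Let $\gamma'_i$ be $\gamma$ plus its cost up to $z_i$. We show that $g(z_i)\le\gamma'_i$ at the end of call $k+i-1$. This holds for $i=1$.

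Assume it for some $i<r$. Then $z_i$ has been expanded with a value at most $\gamma'_i$ by the end of call $k+i$. Otherwise it would be in *OPEN* throughout that call, with

$$f(z_i)\le\gamma'_i+\epsilon_kh(z_i)<G_{k+n}\le G_{k+i},$$

and the call could not end. This proves the claim for $i+1$. For $i=r$ we obtain $G_{k+n}\le\gamma'_r<G_{k+n}$, a contradiction. ∎

To handle real costs we use a lemma of Goemans, reported by Radzik [9]. We include a short proof. A *scale* is an interval $(2^{i-1},2^i]$ with $i$ an integer.

**Lemma 7** *Given $p\ge2$ real numbers, the absolute values of their combinations with coefficients in $\{-1,0,1\}$ meet $O(p\log p)$ scales.*

**Proof:** List the scales that are met in order, and choose a positive combination from every second one. Let $q$ be the number chosen. Each is more than twice the next smaller one, so their $2^q$ subset sums are distinct. Each subset sum is a combination with integer coefficients in $[-q,q]$. Hence $2^q\le(2q+1)^p$, which gives $q=O(p\log p)$. ∎

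We write $L=O(n^2\log n)$ for the bound of Lemma 7 with $p=n^2+1$.

#### A.3.2 Main lemmas

Let $\theta>0$. We say that $z$ is *$\theta$-below* $y$ at a factor $\epsilon>0$ if there is a nonempty path from $y$ to $z$ on which every state $x$ after $y$ satisfies

$$(\text{cost of the path up to }x)+\theta<\epsilon\,(h(y)-h(x)).\tag{2}$$

The left side is positive, so (2) remains true when $\epsilon$ grows. The *critical factor* $\epsilon_c(y,z,\theta)$ is the infimum of the factors at which $z$ is $\theta$-below $y$. It is infinite if there are none.

The following lemma shows that the $f$-values along a solution can be nearly level only near a critical factor.

**Lemma 8** *Let $k+n\le K$ and $G=G_{k+n}$. Let $s_0,\dots,s_r$ be the trace of the goal value $G_k$, and put $F_i=\gamma_i+\epsilon_kh(s_i)$. Suppose that $h(s_t)>0$, that $\theta>0$ and $\sigma\ge0$, and that*

$$F_t\ge G-\sigma,\qquad F_i\le G+\theta\quad\text{for }t\le i\le r.$$

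*Then there are states $y,z$ with*

$$|\epsilon_k-\epsilon_c(y,z,\theta)|\le\frac{n\sigma+n^2\theta}{h(s_t)}.$$

**Proof:** Consider the $n-1$ disjoint intervals

$$[\,G-\sigma-(j+1)\theta,\ G-\sigma-j\theta\,),\qquad 0\le j\le n-2.$$

Both $F_t$ and $F_r=G_k$ lie above all of them. At most $n-2$ other indices lie between $t$ and $r$, so one of the intervals contains none of $F_t,\dots,F_r$. Call an index in $[t,r]$ *high* or *low* according as its value is above or below that interval. A low value is more than $\theta$ below every high value. With $\mu=\sigma+n\theta$, any two high values differ by at most $\mu-\theta$.

The indices $t$ and $r$ are high, and $h(s_r)=0$. So there are high indices $i<i'$, with only low indices between them, such that

$$\Delta=h(s_i)-h(s_{i'})\ge h(s_t)/n.$$

Put $y=s_i$ and $z=s_{i'}$. It is enough to show that $|\epsilon_k-\epsilon_c(y,z,\theta)|\le\mu/\Delta$.

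For $i<l\le i'$ we have

$$\gamma_l-\gamma_i-\epsilon_k\,(h(y)-h(s_l))=F_l-F_i.$$

This is less than $-\theta$ for $l<i'$, and at most $\mu-\theta$ for $l=i'$. The part of the trace from $y$ to $z$ therefore satisfies (2) at every $\epsilon>\epsilon_k+\mu/\Delta$. Thus $\epsilon_c(y,z,\theta)\le\epsilon_k+\mu/\Delta$.

Now suppose $\epsilon_c(y,z,\theta)<\epsilon_k-\mu/\Delta$. Then some path $P$ from $y$ to $z$ satisfies (2) at the factor $\epsilon_k-\mu/\Delta$. Start at $y$ with value $\gamma_i$, follow $P$, and then follow the trace from $z$ to the goal. We evaluate cost plus $\epsilon_kh$ along this walk. By (2), every state of $P$ after $y$ evaluates to less than $F_i-\theta\le G$. The state $z$ evaluates to less than

$$F_i-\theta-\mu\le F_{i'}-2\theta.$$

Hence every later state $s_l$ evaluates to less than $F_l-2\theta<G$. Since $y$ was expanded with value $\gamma_i$ by the end of call $k$, this contradicts Lemma 6. ∎

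A *path difference* is a positive difference between the costs of two simple paths. Define three finite sets:

- $\Gamma$ consists of the powers of two $\theta$ such that $(\theta/2,\theta]$ contains a path difference.
- $X$ consists of 0 and all finite $\epsilon_c(y,z,\theta)$ with $\theta\in\Gamma$.
- $T$ consists of all quotients of a path difference by a positive value of $h$.

By Lemma 7, $|\Gamma|\le L$, and so $|X|=O(n^2L)$.

A *span* is a pair of calls $(p,q)$ with $p<q$. Its *interior* consists of the calls strictly between them. Its *width* is $w=\epsilon_p-\epsilon_q$, and its *drop* is $\beta=G_p-G_{q-1}$.

The *children* of a span are defined as follows. Let $k$ be the last improving call with $p<k\le q-1-n$. If there is none, the span has no children. Otherwise take the trace $s_0,\dots,s_r$ of the goal value $G_k$, and note that $k_{r-1}=k$. For $1\le i<r$ put $p_i=\max(p,k_{i-1}+1)$. Whenever $p_i<k_i$, the span $(p_i,k_i)$ is a child, and its *height* is $h(s_i)$.

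**Lemma 9** *Let $(p,q)$ be a span of width $w$.*

*(a) It has fewer than $n$ children, and their widths sum to at most $w$. All but at most $3n$ of the improving calls in its interior lie in the interiors of its children.*

*(b) A child of height $H$, width $w'$ and drop $\beta'$ satisfies $\beta'<w'H$ and $1/\epsilon_p\le H\le nR/\epsilon_q$.*

*(c) If it has a child, then $w>0$ and $[\epsilon_q,\epsilon_p]$ meets $T$.*

**Proof:** (a) The children occupy disjoint ranges of calls within $[p,q]$, which gives the first statement. At most $n$ interior calls come after call $q-1-n$. Any other improving interior call $j$ satisfies $k_0\le p<j\le k_{r-1}$, so $k_{i-1}<j\le k_i$ for some $i$. Unless $j$ equals $k_{i-1}+1$ or $k_i$, it lies in the interior of $(p_i,k_i)$. This makes at most $2n$ further exceptions.

(b) Let the child be $(p',q')=(p_i,k_i)$. Lemma 4 gives

$$\gamma_i+\epsilon_{p'}H\ge G_{p'},\qquad \gamma_i+\epsilon_{q'-1}H\ge G_{q'-1}>\gamma_i+\epsilon_{q'}H.\tag{3}$$

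Subtracting yields $\beta'<w'H$. Also $\epsilon_pH\ge G_{p'}-\gamma_i\ge G_k-\gamma_i\ge1$, because at least one edge of the trace follows $s_i$. Finally, $\epsilon_qH<G_{q'-1}\le nR$.

(c) Since $0\le\beta'<w'H$, the width $w'$ is positive. By (3), the number $(G_{q'-1}-\gamma_i)/H$ belongs to $T$ and lies in $(\epsilon_{q'},\epsilon_{q'-1}]$. ∎

For $D>0$, a span $(p,q)$ is *$D$-regular* if $[\epsilon_q,\epsilon_p]$ is at distance at least $D$ from $X$ and its width is at most $D/(8n^2)$. The children of a $D$-regular span are $D$-regular.

**Lemma 10** *Every child of a $D$-regular span with drop $\beta$ has height at most $4n^2\beta/D$.*

**Proof:** Let the span be $(p,q)$, with width $w$. Let $k$ and the trace be those used to define its children. Consider the child $(p_t,k_t)$, of height $H$. Since call $k$ is improving, $\beta$ is a path difference. Choose $\theta\in\Gamma$ with $\beta\le\theta<2\beta$.

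We verify the hypotheses of Lemma 8 with $\sigma=wH$. Since $k+n\le q-1$, the value $G=G_{k+n}$ satisfies $G_p\le G+\theta$. For $t\le i<r$ we have $p<k_i\le k$, so Lemma 4 gives

$$F_i\le\gamma_i+\epsilon_{k_i}h(s_i)<G_{k_i-1}\le G_p\le G+\theta.$$

Also $F_r=G_k\le G+\theta$. By (3),

$$F_t\ge\gamma_t+\epsilon_{p_t}H-wH\ge G_{p_t}-wH\ge G-wH.$$

Lemma 8 now shows that $D\le nw+2n^2\beta/H$. Since $nw\le D/2$, the claim follows. ∎

#### A.3.3 Efficiency of ARA*

**Lemma 11** *The interior of a $D$-regular span contains at most $O(n^3)\exp\sqrt{2\ln n\,\ln(2nR)}$ improving calls.*

**Proof:** Form the tree of all descendants of the span $(p,q)$, with the span itself at depth 0. To a node $v$ of width $w$ assign $\rho(v)=4n^2w/D$. By Lemma 9(a), the values of $\rho$ at any one depth sum to at most $1/2$.

Let $v$ be a node other than the root, with height $H(v)$, and let $v'$ be a child of $v$. Lemmas 9(b) and 10 give

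$$H(v')<\rho(v)H(v).\tag{4}$$

Heights thus decrease strictly along a branch. They are values of $h$, so the tree has depth at most $n$. Since $0\in X$, we have $D\le\epsilon_q$ and hence $\epsilon_p\le2\epsilon_q$. By Lemma 9(b), the ratio of any two heights in the tree is at most $M=2nR$.

Fix $d\ge1$, and suppose that $N\ge1$ nodes at depth $d$ have children. For such a node let $v_1,\dots,v_d$ be its branch below the root. Multiplying (4) along the branch gives

$$\sum_{j=1}^d\ln\frac1{\rho(v_j)}\le\ln M.\tag{5}$$

We average (5) over the $N$ nodes. A node at depth $j$ lies on at most $n^{d-j}$ of their branches, so the average of $\rho(v_j)$ is at most $n^{d-j}/N$. By convexity, the average of $\ln(1/\rho(v_j))$ is at least $\ln N-(d-j)\ln n$. It is also nonnegative. Since $N\le n^d$, we obtain

$$\ln M\ \ge\ \sum_{i=0}^{d-1}\max(0,\ln N-i\ln n)\ \ge\ \int_0^d\max(0,\ln N-x\ln n)\,dx\ =\ \frac{(\ln N)^2}{2\ln n}.$$

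Thus $N\le\exp\sqrt{2\ln n\ln M}$. The depth and the branching factor are at most $n$, so the tree has $O(n^2)\exp\sqrt{2\ln n\ln M}$ nodes. By Lemma 9(a), each node accounts for at most $3n$ improving calls. ∎

**Proof of Theorem 1:** We first cover $T\setminus X$ by polynomially many intervals that are far from $X$ relative to their length.

Fix $x\in X$. For each state $s$ with $h(s)>0$, apply Lemma 7 to $x$ together with the edge costs divided by $h(s)$. This shows that the numbers $|\xi-x|$ with $\xi\in T$ meet at most $nL$ scales. For each such scale $(2^{i-1},2^i]$, cut $[x-2^i,x+2^i]$ into $64n^2$ equal closed pieces. With $D=2^{i-2}$, each piece has length $D/(8n^2)$. Keep the pieces at distance at least $D$ from $X$.

Over all $x$, we keep $O(n^5L^2)$ pieces. They cover $T\setminus X$. Indeed, given $\xi\in T\setminus X$, take the nearest $x\in X$ and the scale that contains $|\xi-x|$. Then $\xi$ is more than $2D$ from $X$, so a piece containing $\xi$ is kept.

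The endpoints of the kept pieces and the points of $X$ divide $(0,\infty)$ into $O(n^5L^2)$ parts, each a single point or an open interval. Group the calls according to the part that contains $\epsilon_k$. Each group consists of consecutive calls. If a group has more than one call, consider the span formed by its first and last calls.

If the part is a point, or contains no element of $T$, then this span has no children by Lemma 9(c). Its interior then has at most $3n$ improving calls. Otherwise the part lies within a kept piece. The span is then $D$-regular for that piece's $D$, and Lemma 11 applies.

The run therefore has $O(n^8L^2)\exp\sqrt{2\ln n\ln(2nR)}$ improving calls. For $n\ge2$,

$$\sqrt{2\ln n\ln(2nR)}\le2\ln n+\sqrt{2\ln n\ln R}.$$

The theorem now follows from Lemma 5 and $L=O(n^2\log n)$. ∎

#### A.3.4 Correctness of the construction

From here on we use the notation of Section 3.

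**Lemma 12** *The graph of Section 3 is acyclic, its heuristic is consistent, and its size and costs are as stated in Theorem 2. Every path that starts at $u_{j,0}$ has total rise at least $-H_j$.*

**Proof:** Acyclicity can be read from the table of edges. A block has $5\ell_j+4$ states, or two fewer if it is the last of its level. Including the start and the goal, there are at most $B\sum_j(5j\lambda+4)\le6B\lambda m^2$ states, since $\lambda\ge4$.

The falls in the table follow from $S\le\alpha_t\le6S$ and $h(e)\le2\tau$. On every edge of the table the fall is nonnegative, the rise is at least minus the fall, and the two are not both zero. The cost, which is the rise plus twice the fall, is therefore a positive integer that is at least the fall. This gives consistency, which is also clear for the two edges leaving $s_{start}$. In level $j$ the rises are at most $2S_j$ and the falls are at most $2H_j$. Hence all costs are at most $5H_1=5A^m(8B)^{m(m+1)/2}$.

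Consider the paths from the entry $u$ of a block. By induction on $t$, their rises up to $a_t$, $x_t$, $d_t$ and $y_t$ exceed $-S$ by at least $(t+4)V$, $tV$, $(t+3)V$ and $(t+2)V$, respectively, for $t\ge1$. From the table it follows that the rise up to $e$ or $u'$ is at least $-S$, and that the rise up to any state of the block is at least $-2S$. By induction from the last level, a path from $u_{j,0}$ has rise at least $-(B+1)S_j-H_{j+1}$. This is at least $-H_j$ by (1). ∎

We say that $u=u_{j,i}$ has a *clean start* if it is selected on line 05 at an offset $\eta\in[0,W]$, while every other state reachable from $u$ is outside *CLOSED* and has key at least $\kappa(u)-2U_j$.

**Lemma 13** *Suppose $u=u_{j,i}$ has a clean start at offset $\eta$, and put $Z=\kappa(u)-S$. Then ARA\* expands each state of the block, with no other expansions in between. The last of these expansions lowers $\kappa(e)$ to $Z+Q$, where*

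$$0\le Q\le U,\qquad 0\le\eta H'-Q\le\tau.$$

*At that moment the latch, if present, is in INCONS with key $Z-S$. The state $u'$, if present, and all other states of the block have keys at least $Z+V$. If $j<m$, then $e$ is selected next and has a clean start. If $j=m$, the call ends.*

**Proof:** By (1), we have $0\le\eta h(s)\le U$ for the states of the block and for $e$ and $u'$. Say that a key has *tier* $\nu$ if it is within $U$ of $Z+\nu V$. Since $V=8U$, a lower tier means both a smaller key and a smaller $f$-value. The key of $u$ is $Z+(\ell+6)V$.

A key of tier at most $\ell+5$ is at most $\kappa(u)-7U$. It therefore improves on the value that its state held at the clean start. Its $f$-value is less than $f(u)$. Since $u$ was selected, this $f$-value is also less than $g(s_{goal})$ and less than every $f$-value left in *OPEN* from before. The older values thus play no part in what follows.

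Expanding $u$ puts $x_0$ in tier 1, $d_0$ in tier 2, $a_1$ in tier 5, and $b_t$ in tier $t+4$. If the latch is present, it is expanded first. It offers $u'$ the key $\kappa(u)+V+\tau$, which exceeds $f(u)$. Next $d_0$ is expanded. This lowers the key of the latch to $Z-S$ and puts the latch in *INCONS*.

We show by induction that, for $t=1,\dots,\ell+1$, the search reaches a point at which the states of *OPEN* with $f<f(u)$ are exactly $a_t,b_t,\dots,b_\ell$, and

$$\kappa(a_t)=Z+(t+4)V+Q_t,\qquad Q_t\ge0,\qquad 0\le\eta H'-Q_t\le2\delta_t.$$

This holds for $t=1$ with $Q_1=0$. For $t\le\ell$, the next state selected is $a_t$ or $b_t$, and

$$f(b_t)-f(a_t)=\eta H'-Q_t-\delta_t.$$

*Suppose $a_t$ is selected.* Then $\eta H'-Q_t\ge\delta_t$. The expansion puts $x_t$ in tier $t$ and $d_t$ in tier $t+3$. Next $x_t$ is expanded and puts $y_t$ in tier $t+2$. Then $y_t$ is expanded and puts $a_{t+1}$ in tier $t+5$, with $Q_{t+1}=Q_t+\delta_t$. Then $d_t$ is expanded. It lowers the key of $y_t$ by $\delta_t$, and $y_t$ enters *INCONS*. Finally $b_t$ is expanded and changes nothing.

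*Suppose $b_t$ is selected.* Then $\eta H'-Q_t\le\delta_t$. The expansion puts $x_t$ in tier $t+3$. Next $x_t$ is expanded and puts $y_t$ in tier $t+5$. Then $a_t$ is expanded. It puts $d_t$ in tier $t+3$ and lowers $x_t$ to tier $t$, so $x_t$ enters *INCONS*. Then $d_t$ is expanded and lowers $y_t$ to tier $t+2$. Finally $y_t$ is expanded and puts $a_{t+1}$ in tier $t+5$, with $Q_{t+1}=Q_t$.

In both cases $0\le\eta H'-Q_{t+1}\le\delta_t=2\delta_{t+1}$, which completes the induction. Every key assigned in these two cases is at least $Z+V$.

Put $Q=Q_{\ell+1}$. Its bounds follow from $\delta_\ell=\tau$ and $\eta H'\le U$. Now $a_{\ell+1}$ is expanded and gives $e$ the key $Z+Q$. The key of $u'$ is still at least $\kappa(u)-2U\ge Z+V$.

At this point $e$ is the only state of *OPEN* with $f<f(u)$. If it is the goal, the call ends. Otherwise it is selected next. The other states reachable from it have not been touched, and their keys are at least $\kappa(u)-2U>\kappa(e)$. So its start is clean. ∎

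**Proof of Theorem 2:** Lemma 12 gives the properties of the graph. The steps of the schedule are at most $w_m$.

A *descent* is a call that begins with a clean start at some $u_{j,i}$. By Lemma 13, it passes through block $(j,i)$ and through block 0 of every deeper level, lowers $g(s_{goal})$, and ends.

Call 1 expands only $s_{start}$ and sets $g(s_{goal})=1+(2+W)h(u_{1,0})$. Nothing more is expanded until the first call with $\epsilon<2+W$. That call has an offset $\eta_0\ge W-w_m$ and is a descent from $u_{1,0}$.

After any descent, let $(j,i_j)$ be the block of level $j$ that was passed most recently. Let $\eta_j$, $Z_j$, $Q_j$ and $H'_j$ be the quantities of Lemma 13 for that passage. The *counter* is $(i_1,\dots,i_m)$. If $i_j\le B-2$, the *alarm* of level $j$ is the state $u_{j,i_j+1}$.

A state is *dead* if its key is at least $g(s_{goal})$. A dead state cannot be selected at a nonnegative offset, and it stays dead until its value changes. We maintain the following statements at the end of each descent.

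1. For $1\le j\le m$, we have $0\le\eta_{j-1}-\eta_j\le7i_jw_j$.
2. Each alarm is *set* or *pending*. A set alarm is in *OPEN* with key $Z_j+\tau_j$. A pending alarm has key at least $Z_j+V_j$, and the latch of $(j,i_j)$ is in *INCONS* with key $Z_j-S_j$.
3. Apart from the set alarms and these latches, every state in $OPEN\cup INCONS$ is dead.
4. No state of a block $(j,i)$ with $i>i_j$ has been expanded since $(j,i_j)$ was passed.

In a descent the keys of the successive entries decrease. So $g(s_{goal})\le Z_j+Q_j$, and all keys of at least $Z_j+V_j$ are dead. With Lemma 13, this gives statements 1–4 after the first descent, when the counter is $(0,\dots,0)$.

*When an alarm can be selected.* The key of $u_{j+1,0}$ is $Z_j+Q_j$. After the first descent, the trace of every current finite value in a deeper level, or at the goal, passes through $u_{j+1,0}$. By Lemma 12,

$$\kappa(s)\ge Z_j+Q_j-\tau_j\quad\text{if $s$ is the goal or lies in a level deeper than $j$.}\tag{6}$$

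Thus $g(s_{goal})$ lies between $Z_j+Q_j-\tau_j$ and $Z_j+Q_j$. Using the bounds on $Q_j$, a set alarm of level $j$ satisfies, at offset $\eta$,

$$\tau_j-(\eta_j-\eta)H'_j\ \le\ f-g(s_{goal})\ \le\ 3\tau_j-(\eta_j-\eta)H'_j.$$

Recall that $\tau_j=2w_jH_j$ and $H_j\le H'_j\le2H_j$. Hence the alarm has

$$f\ge g(s_{goal})\ \text{ if }\eta_j-\eta\le w_j,\qquad f<g(s_{goal})\ \text{ if }\eta_j-\eta>6w_j.\tag{7}$$

*The counter advances by one.* Suppose some level has an alarm, and let $J$ be the deepest such level. For every $j\ge0$,

$$7(B-1)\sum_{j'>j}w_{j'}\le\tfrac78w_j.\tag{8}$$

Consider any offset $\eta\ge\eta_J-7w_J$. Since $i_J\le B-2$, statement 1 and (8) give $\eta_j-\eta\le\frac78w_j$ for $0\le j<J$. By (7), no alarm of a level $j<J$ can be selected at such an offset. The case $j=0$ gives $\eta\ge W/8-w_m>0$, so no dead state can be selected either. Since $\epsilon_K\le2$, the schedule continues through all these offsets.

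The last descent had offset $\eta_m$. If $J<m$, then $\eta_J-\eta_m\le\frac78w_J$ by statement 1 and (8), and $w_m\le w_J/16$. Whether $J<m$ or $J=m$, the next call therefore has $\eta_J-\eta\le w_J$. In that call the latch of each pending alarm has

$$f\le Z_j-S_j+U_j<Z_j-\tau_j\le g(s_{goal}).$$

These latches are expanded, and each sets its alarm. By (7), nothing else is expanded in the call.

The following calls expand nothing until the alarm of level $J$ has $f<g(s_{goal})$. By (7) and the bound on the steps, this happens at an offset of at least $\eta_J-7w_J$. The alarm, with key $Z_J+\tau_J$, is then the first state selected in its call.

This start is clean. No other state is in *CLOSED*. By statement 4, the other states of level $J$ reachable from the alarm still have the keys they had at the clean start of $(J,i_J)$. Those keys are at least $Z_J+S_J-2U_J$, which exceeds the key of the alarm. By (6), the deeper states and the goal have keys at least $Z_J-\tau_J$. This is at most $2\tau_J\le2U_J$ below the key of the alarm.

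The call is therefore a descent. It increases $i_J$ by one and resets the deeper digits to zero. It lowers $\eta_J$ by at most $7w_J$ and makes the deeper $\eta_j$ equal to the new $\eta_J$, so statement 1 is preserved. Statements 2–4 follow from Lemma 13 for the blocks just passed. The alarms of earlier levels stay set, and all untouched dead states stay dead.

The counter thus takes all $B^m$ values, each in a different improving call.

*The published paths differ.* Consider the greedy path after a descent. Every predecessor of $u_{j+1,0}$ with a finite value has been expanded with that value, and each such expansion strictly lowered $g(u_{j+1,0})$. The unique best predecessor is therefore the one expanded most recently, which belongs to block $(j,i_j)$. Hence the greedy path leaves each level $j$ from block $(j,i_j)$, and different counter values give different paths. ∎

**Proof of Theorem 3:** Since $\ln R/\ln n\to\infty$, we have $\ln n=o(\sqrt{\ln n\ln R})$. Theorem 1 then gives

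$$\ln E(n,R)\le(1+o(1))\sqrt{2\ln n\ln R}.$$

For the lower bound put $m=\lfloor\sqrt{2\ln R/\ln n}\rfloor-2$, which tends to infinity. Let $B$ be the largest power of two not exceeding $n/(6m^2\log_2n)$. Since $m^2\log_2n\le3\ln R$, we have $B\ge n/(36\ln R)$. This tends to infinity under either hypothesis on $R$.

For large $n$ we have $8B\le n$, and so $\lambda\le\log_2n$. The graph of Theorem 2 then has at most $6B\lambda m^2\le n$ states. Also $A\le6B\lambda m^2\le n$ for large $m$, so its costs are at most

$$5n^{m(m+3)/2}\le n^{(m+2)^2/2}\le R.$$

Every improving call makes an expansion. Therefore

$$\ln E(n,R)\ \ge\ m\ln B\ \ge\ \Big(1-\frac{\ln\ln R}{\ln n}-o(1)\Big)\sqrt{2\ln n\ln R},$$

which proves the first two claims.

If $R(n)$ is polynomially bounded, then so is $E(n,R(n))$ by Theorem 1. Otherwise $\ln R/\ln n\to\infty$ along some sequence of values of $n$. Along that sequence, apply the lower bound with $R'=\min(R,\exp(\ln^2n))$. It shows that $E(n,R)\ge E(n,R')$ exceeds every fixed power of $n$. ∎
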